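# A Direct Approach to the OWA Representation of Robust Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

Perny and Spanjaard characterized by five axioms the preferences on non-negative cost-vectors, over finitely many scenarios, that minimize an ordered weighted average (OWA) with positive, strictly decreasing weights. Their argument rests on the mixture space theorem. We give a short proof that calls on no representation or separation theorem. Each vector is evaluated by the threshold at which it becomes preferable to a sure cost. Two substitutions show that this threshold is linear, and one application of the continuity axiom shows that it represents the preference. As a by-product, either half of the continuity axiom suffices when the other four axioms hold.

## 1 INTRODUCTION

When the cost of a path depends on which of several scenarios occurs, comparing paths means comparing cost-vectors. Perny and Spanjaard (2003) model robustness by Lorenz dominance, which favors vectors that are both small and well balanced. This relation is only partial.

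**Example 1.** *In their two-scenario instance, three paths are not Lorenz-dominated. They cost $(9,9)$, $(10,7)$ and $(5,11)$. To choose among them, we may offer the decision maker a path of sure cost $(t,t)$, and ask from which value of $t$ on she would rather keep the original path. This assigns a threshold to each path.*

The main result of Perny and Spanjaard, their Theorem 2, singles out the OWA criteria of Yager (1988), with positive and strictly decreasing weights, as the way to make such choices (see also Perny et al., 2006). Its difficult part is the existence of a *linear* representation on Lorenz vectors. We know of three routes to results of this kind:

• *calibrating mixtures:* the original proof cites the mixture space theorem (Herstein and Milnor, 1953; for the present form of the axioms, see Jensen, 1967, and Fishburn, 1970, Chapter 8). To prove that theorem, one shows that preference is monotonic along segments, that indifference equations have solutions, and that mixing preserves indifference. One then builds a scale on each preference interval and fits the scales together.

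• *separating convex sets:* Dentcheva and Ruszczyński (2013) give a geometric alternative. They show that indifference classes are convex, that strict preferences survive small perturbations, and that differences of strictly ranked elements generate an algebraically open convex cone. They then apply a separation theorem.

• *adding certainty equivalents:* following de Finetti (1937), one replaces each vector by an indifferent constant and shows that these constants add up. Diecidue and Wakker (2002) treat the comonotonic case. This route is quick once indifferent constants exist and can be substituted for the vectors. Here both facts would have to be proved first, since Continuity and Independence concern strict preference only. The related characterizations of Weymark (1981) and Miranda et al. (2005) likewise start from more: topological continuity, and an independence axiom that covers indifference.

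Our proof is closest to the third route, but needs neither of those two facts. The threshold of Example 1 is linear *whether or not it is a point of indifference*, because strict comparisons with sure costs just above and just below it are enough. We can therefore prove linearity first, without continuity, and finish with one inequality. All the intermediate results listed above disappear. The saving comes from using monotonicity at the outset. The first two routes do not assume it, and we do not reprove their more general theorems.

The tools themselves are classical. Measuring a vector along the diagonal goes back to Wold (1943), and applying independence twice in succession is standard, as in Dentcheva and Ruszczyński (2013). Our contribution is the short proof obtained by combining them in this order.

Section 2 recalls the axioms, Section 3 proves the representation theorem, and Section 4 examines what remains when continuity is weakened.

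## 2 DEFINING ROBUST PREFERENCES

Let $m\geq 1$ be the number of scenarios and $X=\mathbb{R}_+^m$. Inequalities between vectors are componentwise. We write $x_{(1)}\geq\dots\geq x_{(m)}$ for the sorted components of $x\in X$, and put $x_{(m+1)}=0$.

**Definition 1.** *The* Lorenz vector *$L(x)$ has components $L_k(x)=x_{(1)}+\dots+x_{(k)}$ for $1\leq k\leq m$. The set of all Lorenz vectors is denoted by $K$.*

For $0\leq i\leq m+1$, let $\ell_i\in\mathbb{R}^m$ have $k$th component $\min(i,k)$. Thus $\ell_0=0$ and $\ell_{m+1}=\ell_m$. With $e_i$ the $i$th unit vector, a comparison of components gives

$$L(x)=\sum_{i=1}^m\bigl(x_{(i)}-x_{(i+1)}\bigr)\ell_i, \tag{1}$$

$$2\ell_i=\ell_{i-1}+\ell_{i+1}+e_i\qquad(1\leq i\leq m). \tag{2}$$

The coefficients in (1) can be any non-negative numbers, so $K$ is the convex cone generated by $\ell_1,\dots,\ell_m$.

**Definition 2.** *A function $\varphi:K\to\mathbb{R}$ is* linear *when $\varphi(\alpha L+(1-\alpha)M)=\alpha\varphi(L)+(1-\alpha)\varphi(M)$ for all $L,M\in K$ and $\alpha\in[0,1]$.*

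Let $\succsim$ be a relation on $X$, read "at least as good as", with strict part $\succ$ and symmetric part $\sim$. The first two axioms are:

**Complete weak-order.** The relation $\succsim$ is complete (hence reflexive) and transitive.

**Neutrality.** If $L(x)=L(y)$, then $x\sim y$.

Under these axioms, whether $x\succsim y$ depends only on $L(x)$ and $L(y)$. This defines a complete weak-order on $K$, also written $\succsim$. The remaining axioms apply to all $L,M,N\in K$:

**Strict L-Monotonicity.** If $L\leq M$ and $L\neq M$, then $L\succ M$.

**Independence.** If $L\succ M$ and $0<\alpha<1$, then $\alpha L+(1-\alpha)N\succ\alpha M+(1-\alpha)N$.

**Continuity.** If $L\succ M\succ N$, then

(a) $\alpha L+(1-\alpha)N\succ M$ for some $\alpha\in\,]0,1[$, and

(b) $M\succ\beta L+(1-\beta)N$ for some $\beta\in\,]0,1[$.

## 3 REPRESENTING ROBUST PREFERENCES

### 3.1 THE THRESHOLD

Put $u=\ell_m=(1,2,\dots,m)$, so that $tu$ is the Lorenz vector of the sure cost $(t,\dots,t)$.

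**Lemma 1.** *Assume all the axioms except possibly Continuity. Then the threshold*

$$\varphi(L)=\inf\{t\geq 0: L\succsim tu\}$$

*is finite and linear on $K$, satisfies $\varphi(tu)=t$ for $t\geq 0$, and*

$$L\succsim M\ \Longrightarrow\ \varphi(L)\leq\varphi(M). \tag{3}$$

**Proof.** From $L_1\leq L_k\leq kL_1$ and monotonicity we get $(L_1/m)u\succsim L\succsim L_1u$, so $\varphi$ is finite. Transitivity gives (3), whose contrapositive reads, by completeness,

$$\varphi(L)<\varphi(M)\ \Longrightarrow\ L\succ M. \tag{4}$$

Since $su\succsim tu$ exactly when $s\leq t$, we have $\varphi(tu)=t$. Hence, by (3), $\varphi(L)\geq L_1/m>0$ for $L\neq 0$.

Now fix $L,M\in K$ and $0<\alpha<1$, and put $r=\alpha\varphi(L)+(1-\alpha)\varphi(M)$. Let $\theta>1$. If $L\neq0$, then $L\succ\theta\varphi(L)u$ by (4). If $L=0$, these two vectors are equal. The same holds for $M$. Substituting first for $L$ and then for $M$, we obtain

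$$\alpha L+(1-\alpha)M\ \succsim\ \alpha\theta\varphi(L)u+(1-\alpha)M\ \succsim\ \theta ru,$$

each step being either an instance of Independence or an equality. By (3), $\varphi(\alpha L+(1-\alpha)M)\leq\theta r$. For $0<\theta<1$, the same argument applies with the preferences reversed, and gives $\varphi(\alpha L+(1-\alpha)M)\geq\theta r$. Letting $\theta\to1$ from both sides proves linearity. □

### 3.2 THE REPRESENTATION THEOREM

**Theorem 1** (Perny and Spanjaard, 2003, Theorem 2). *A relation $\succsim$ on $X$ satisfies the five axioms of Section 2 if and only if there is a linear function $\varphi$ on $K$ such that, for all $x,y\in X$,*

$$x\succsim y\iff\varphi(L(x))\leq\varphi(L(y)), \tag{5}$$

$$\varphi(L(x))=\sum_{i=1}^m\bigl(2\varphi(\ell_i)-\varphi(\ell_{i-1})-\varphi(\ell_{i+1})\bigr)L_i(x), \tag{6}$$

*and the numbers $w_i=\varphi(\ell_i)-\varphi(\ell_{i-1})$ satisfy $w_1>\dots>w_m>w_{m+1}=0$.*

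**Proof.** Assume the axioms, and let $\varphi$ be the threshold.

*Representation.* Let $L\succ M$ and put $N=(\varphi(M)+1)u$. Then $M\succ N$ by (4), so Continuity (a) yields $\alpha\in\,]0,1[$ with $\alpha L+(1-\alpha)N\succ M$. By (3) and linearity,

$$\alpha\varphi(L)+(1-\alpha)(\varphi(M)+1)\leq\varphi(M),$$

which forces $\varphi(L)<\varphi(M)$. Together with (3) and completeness, this proves (5).

*Weights.* Since $\varphi(0)=0$, mixing with $0$ shows that $\varphi$ is positively homogeneous, and taking midpoints then shows that it is additive. Applying $\varphi$ to (1) and summing by parts twice gives

$$\varphi(L(x))=\sum_{i=1}^m\bigl(x_{(i)}-x_{(i+1)}\bigr)\varphi(\ell_i)=\sum_{i=1}^m w_ix_{(i)}=\sum_{i=1}^m(w_i-w_{i+1})L_i(x).$$

The last expression is (6), and the one before it is the OWA form. By (2) and monotonicity, $\ell_{i-1}+\ell_{i+1}\succ2\ell_i$. Hence, for $1\leq i\leq m$,

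$$w_i-w_{i+1}=\varphi(2\ell_i)-\varphi(\ell_{i-1}+\ell_{i+1})>0.$$

*Converse.* By (5) and (6), the preference minimizes a linear form in $L(x)$ whose coefficients $w_i-w_{i+1}$ are positive. This gives Complete weak-order, Neutrality, Strict L-Monotonicity and Independence. For Continuity, take $\alpha$ close to $1$ and $\beta$ close to $0$. □

Our statement corrects two misprints in the original. First, $w_i>w_{i+1}>0$ is printed there for all $i$, although the convention $\ell_{m+1}=\ell_m$ forces $w_{m+1}=0$. Second, the premise of Strict L-Monotonicity is printed as Lorenz dominance between $L(x)$ and $L(y)$, where the surrounding text means Lorenz dominance between $x$ and $y$, as in Section 2. The literal axiom implies ours, so our derivation of the representation covers it too. The converse would fail for it: it ranks $(5,11)$ above $(9,9)$, whereas the weights $(0.9,0.1)$ used by the authors do the opposite.

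**Example 2.** *Return to Example 1, and suppose that the decision maker obeys the axioms and gives $(1,0)$ the threshold $0.6$. Then $\varphi(\ell_1)=0.6$ and $\varphi(\ell_2)=1$, so the weights are $(0.6,0.4)$. The three paths have thresholds $9$, $8.8$ and $8.6$, and she selects $(5,11)$.*

## 4 RELAXING CONTINUITY

Continuity was used only once, so its role is easy to isolate. Part (i) below is in the spirit of the representations without continuity of Blackwell and Girshick (1954) and Hausner (1954).

**Proposition 1.** *Assume Complete weak-order, Neutrality, Strict L-Monotonicity and Independence.*

*(i) There are weights $w_1\geq\dots\geq w_m\geq0$, of sum $1$, such that $\sum_i w_ix_{(i)}<\sum_i w_iy_{(i)}$ implies $x\succ y$.*

*(ii) If either half of Continuity also holds, then $\succsim$ has the representation of Theorem 1.*

**Proof.** (i) The formula $\varphi(L(x))=\sum_i w_ix_{(i)}$ was derived from Lemma 1 and (1) alone, so the implication is (4). Applying (3) to $\ell_{i-1}+\ell_{i+1}\succ2\ell_i$ gives $w_i\geq w_{i+1}$, and $\sum_i w_i=\varphi(u)=1$.

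(ii) The proof of Theorem 1 uses only (a). Assume (b) instead, and let $L\succ M$. It suffices to show that $\varphi(L)<\varphi(M)$. If $L=0$, this holds because $M\neq0$. Otherwise $0\succ L\succ M$, so $L\succ(1-\beta)M$ for some $\beta\in\,]0,1[$. Then $0<\varphi(L)\leq(1-\beta)\varphi(M)$, and therefore $\varphi(L)<\varphi(M)$. □

**Example 3.** *The lexicographic order on Lorenz vectors, which guides the search algorithm of Perny and Spanjaard, satisfies the four axioms of Proposition 1. Its threshold is the worst-case cost $x_{(1)}$. For $m=2$, the vector $(9,5)$ has threshold $9$, yet is strictly preferred to $(9,9)$. So the threshold can be linear without being a point of indifference.*

## 5 CONCLUSION

We have derived the theorem of Perny and Spanjaard directly from its axioms. Monotonicity provides a scale of sure costs, Independence makes the threshold on that scale linear, and Continuity excludes strict preference between vectors with equal thresholds. The construction also bears on the elicitation question raised by those authors. The parameter $\varphi(\ell_i)$ is the threshold of a path costing $1$ in $i$ scenarios and $0$ in the others. Under the five axioms, the $m-1$ thresholds with $1\leq i<m$ therefore determine the whole preference.
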